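# Exact Training Curves and Optimal Stage Budgets for XOR-Residual Learning of Boolean Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

The Macchiato algorithm of Ghoukasian and Kratsios builds an interpretable predictor as an XOR of corrections, each reading at most $K$ bits. In their experiments it keeps improving even when the target is a random function of $S>K$ bits, which has no smaller components to discover. We ask *what each additional stage buys, and what it could buy at best*.

We answer both questions in terms of $q=2^{S-K}$, for $S$ large compared with the number $m$ of stages. On a random target, and with enough data, the sample-splitting algorithm follows an explicit scalar recursion. Its correlation with the target is $(1+o(1))\sqrt{1-m^{-2/q}}$ as $m\to\infty$. In contrast, *every* target is approximated by some XOR of $m$ corrections with error $\varepsilon$ satisfying $1-h(\varepsilon)\ge(1-o(1))\bigl(1-(1-1/q)^m\bigr)$, where $h$ is the binary entropy, and this is optimal for random targets. Both statements are uniform in $q$. For large $q$, reaching $90\%$ accuracy therefore takes Macchiato $(5/3)^{q+O(\sqrt q)}$ stages, whereas about $0.76\,q$ are necessary and sufficient. The second result also determines the asymptotic value of the Gale–Berlekamp game with line switches in high dimension.

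## 1 Introduction

A logical certificate is only as readable as it is short. For models that are assembled one rule at a time, the number of stages is thus both a computational cost and a cost in interpretability.

Ghoukasian and Kratsios (2026) recently proposed such a procedure for Boolean classification. At each stage, their algorithm Macchiato selects the $K$ most influential coordinates of the current residual, takes a majority vote over the remaining coordinates, and adds the resulting correction by XOR. The final circuit is compiled exactly into a ReLU-MLP.

Their main accuracy theorem assumes that every residual depends on at most $K$ coordinates. The first residual is the target itself, so the theorem covers targets that already fit into one stage. Their more general bound leaves the approximation error of each stage unevaluated. However, ten of their eleven experimental configurations use a random target on $S>K$ coordinates. For $S=10$ and $K=8$, the accuracy climbs from $0.708$ to $0.904$ over twenty stages.

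Our **objective** is to understand this regime. We determine:

1. the error that Macchiato attains after $m$ stages;
2. the smallest error attainable by any XOR of $m$ functions of $K$ bits.

### 1.1 Main Contributions

**The training curve.** Theorem 3 shows that the error follows a deterministic recursion depending only on $q=2^{S-K}$, and Proposition 4 solves this recursion asymptotically. For fixed $q$, the error tends to zero at the rate $m^{-2/q}$. The mechanism is a property of the influence ranking. Once a coordinate has been left out of a stage, it remains strictly more influential than every relevant coordinate that has never been left out. The algorithm therefore omits new coordinates at every stage, and each vote is taken over independent residual bits.

**The optimal circuit.** Theorems 5 and 6 show that XORs of juntas are asymptotically as accurate as their number permits. This holds for every target, and it holds with the sharp constant even when the attainable correlation tends to zero.

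**An exponential gap.** At any fixed accuracy, the optimal number of stages is linear in $q$, while the number used by Macchiato is exponential in $q$ (Corollary 7). The coordinate sets chosen by the algorithm already support an asymptotically optimal circuit. The loss is therefore due to the stage-wise majority vote.

### 1.2 Related Work

#### 1.2.1 Connections to Switching Games

With disjoint sets of omitted coordinates, choosing the corrections amounts to switching axis-parallel lines in a $q\times\cdots\times q$ array of lights of dimension $m$. Let $\beta(q,m)$ be the correlation that can be guaranteed in this game.

The case $m=2$ is the Gale–Berlekamp game. The classical strategy of Brown and Spencer (1971) scrambles one direction and votes in the other. We reuse the scrambling step. For $m=3$, Dumitrescu (2024) proves $\sqrt{2/\pi}-o(1)\le\sqrt q\,\beta(q,3)\le\sqrt{6\ln2}$. For general $m$, the game asks for the largest top-dimensional cosystole of a complete $m$-partite complex, and Theorem 5.1 of Kozlov and Meshulam (2018) gives $0\le\beta(q,m)\le20\sqrt{m/q}$. We determine $\beta(q,m)$ up to a factor $1+o(1)$ as $m\to\infty$, uniformly in $q$.

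#### 1.2.2 Connections to Capacity-Achieving Codes

The switching patterns form a dual Berman code (Natarajan and Krishnan, 2023). Capacity theorems for Berman codes and for Reed–Muller codes (Reeves and Pfister, 2024) concern random noise, a fixed side length, and a constant rate. We need worst-case inputs, a growing side length, and rates that may vanish.

The work closest to our method is that of Abbe, Sandon, Shashkov, and Viazovska (2024). They combine symmetry with the polynomial Freiman–Ruzsa theorem of Gowers, Green, Manners, and Tao (2025) to force entropy growth in Reed–Muller codes. Lemma 13 below is a variant of their idea. Our additional ingredient is Lemma 16, which uses this growth to show that each new direction removes almost as much entropy deficit as its dimension allows.

#### 1.2.3 Connections to Local Algorithms

Fitting the corrections is a Max-$m$XOR problem in which each variable occurs in $q$ constraints. On sparse *random* instances, the optimal correlation is approximately $\sqrt{2\ln2\cdot m/q}$ when first $q$ and then $m$ is large, and one-round threshold algorithms fall well short of it (Sen, 2018; Marwaha and Hadfield, 2022). Our constraint hypergraph is deterministic and has many short cycles. Moreover, the algorithm we analyze chooses its own updates over a growing number of rounds.

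### Paper Organization

Section 2 fixes the model, and Section 3 recasts it as a switching game. Section 4 states the results, which Section 5 compares with the published experiments. Section 6 concludes. The remaining proofs are in Appendices A and B.

## 2 Problem Setting and Preliminaries

Throughout, $C$ denotes a universal constant whose value may change between occurrences, and entropies are measured in bits.

### 2.1 Juntas Beyond the Projection Budget

A function on $\{0,1\}^B$ is an *$S$-junta* if it depends on at most $S$ coordinates.

**Definition 1 (Random junta).** Fix $J^\star\subseteq[B]$ with $|J^\star|=S$. A *random $S$-junta* is $f(x)=g(\operatorname{proj}_{J^\star}(x))$, where the $2^S$ values of $g$ are independent fair bits.

For a projection budget $1\le K<S$, we write
$$d=S-K,\qquad q=2^d .$$
The error of a predictor $H$ is $\mathcal R(H)=\Pr[H(X)\ne f(X)]$ for uniform $X$. Its *correlation* with $f$ is $1-2\mathcal R(H)$. The influence of coordinate $i$ on $r$ is $\operatorname{Inf}_i(r)=\Pr[r(X)\ne r(X^{\oplus i})]$, where $X^{\oplus i}$ is $X$ with bit $i$ flipped.

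With $h$ the binary entropy, define
$$\psi(\theta)=1-h\Bigl(\frac{1-\theta}2\Bigr)=\frac1{\ln2}\sum_{j\ge1}\frac{\theta^{2j}}{2j(2j-1)},\qquad \rho_{q,m}=1-\Bigl(1-\frac1q\Bigr)^m .$$
The function $\psi$ is an increasing convex bijection of $[0,1]$. For $a,u\in[0,1]$, the series and convexity give
$$\psi(au)\le a^2\psi(u),\qquad \psi^{-1}(au)\ge a\,\psi^{-1}(u).\tag{1}$$

### 2.2 The Sample-Splitting Algorithm

We study the sample-splitting version of Macchiato, for which Ghoukasian and Kratsios state their accuracy guarantees. We use the influence threshold $\tau=0$ of their experiments.

Set $H_0=0$. Stage $t$ receives a new batch of $T_0$ independent uniform labeled inputs and processes the residual $r_t=f\oplus H_{t-1}$ as follows.

1. **Estimate.** Among the distinct pairs $\{x,x^{\oplus i}\}$ with both endpoints in the batch, let $\widehat{\operatorname{Inf}}_i(r_t)$ be the fraction on which $r_t$ differs. Set it to $0$ if there is no such pair.
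2. **Select.** Let $J_t$ consist of the $K$ coordinates with the largest positive estimates, or of all coordinates with positive estimates if there are fewer than $K$. Stop if there are none.
3. **Vote.** For each $u\in\{0,1\}^{J_t}$, take the majority of the residual labels of the observations projecting to $u$, counted with multiplicity. Tied and empty cells are filled in by the Espresso logic minimizer.
4. **Update.** Let $F_t$ be the resulting $K$-junta, and set $H_t=H_{t-1}\oplus F_t$.

Our results hold however the tied and empty cells are filled in. Since the ReLU compilation is exact, they apply equally to the compiled networks.

## 3 Residual Learning as a Switching Game

Irrelevant coordinates have zero estimated influence, so every residual is a function on $\{0,1\}^{J^\star}$. We record the state after stage $t$ by the signs $s_t=(-1)^{f\oplus H_t}$.

For $D\subseteq J^\star$ with $|D|=d$, a *$D$-block* is a subcube of $q$ points whose free coordinates are $D$. Adding a correction that omits $D$ multiplies each $D$-block by a sign of our choice. A *disjoint schedule* is a sequence $D_1,D_2,\dots$ of pairwise disjoint $d$-subsets of $J^\star$.

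### 3.1 Majority Switching

An exact majority vote makes the sum over every block nonnegative. Its effect on a block of independent signs $\xi_1,\dots,\xi_q$ of mean $b$ is described by
$$\Phi(b)=\frac1q\,\mathbb E\,|\xi_1+\dots+\xi_q| .$$
We define
$$b_0=0,\qquad b_{t+1}=\Phi(b_t),\qquad p_t=\frac{1-b_t}2 .\tag{2}$$

### 3.2 The Line Code

Given a disjoint schedule of length $m$, fix the coordinates outside it and read each $D_t$ as one $q$-ary digit. This identifies the remaining subcube with $[q]^m$.

For any integer $q\ge2$, let $\mathcal L_{q,m}\subseteq\mathbb F_2^{[q]^m}$ be the span of the functions that ignore at least one digit. Let $E\subset\mathbb F_2^q$ be the subspace of even-weight vectors. The orthogonal complement of $\mathcal L_{q,m}$ is $E^{\otimes m}$, so $\dim\mathcal L_{q,m}=\rho_{q,m}\,q^m$. The value of the switching game is
$$\beta(q,m)=\min_{f:[q]^m\to\mathbb F_2}\ \max_{c\in\mathcal L_{q,m}}\ \frac1{q^m}\sum_x(-1)^{f(x)+c(x)} .$$
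The following classical elimination argument provides a baseline.

**Proposition 2 (Anchored corrections).** Let $f:[q]^m\to\mathbb F_2$. At stage $t$, let $F_t(x)$ be the value of the residual $r_t$ at $x$ with its $t$-th digit replaced by $q$. After $m$ stages, the error is at most $(1-1/q)^m$.

*Proof.* The function $r_t\oplus F_t$ vanishes on $\{x_t=q\}$. If $r_t$ vanishes on $\{x_u=q\}$ for some $u<t$, then so does $F_t$. The final residual is therefore supported on $[q-1]^m$. ∎

## 4 Main Results

We first describe what the algorithm achieves, and then what its hypothesis class allows.

### 4.1 The Training Curve

**Theorem 3 (Training curve on a random junta).** Let $f$ be a random $S$-junta, and suppose that $S\ge40md$ and $T_0\ge2^{B/2+7S}$. With probability at least $1-C2^{-S/2}$, the algorithm of Section 2.2 completes $m$ stages and satisfies:

1. **Selection:** the omitted sets $D_t=J^\star\setminus J_t$ form a disjoint schedule;
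2. **Accuracy:** $|\mathcal R(H_t)-p_t|\le2^{-S/4}$ for every $t\le m$.

*Proof.* See Appendix A.3. ∎

We take the batches large so that the curve reflects the training rule rather than a shortage of data. The factor $2^{B/2}$ is the scale at which Hamming-neighbor pairs first appear. When $B$ is much larger than $S$, a batch still covers a vanishing fraction of the truth table.

**Proposition 4 (Solution of the recursion).** For all $m\ge1$ and $q=2^d$,
$$\Bigl|\,b_m-\sqrt{1-m^{-2/q}}\,\Bigr|\le\frac3{\sqrt q}.$$
For fixed $q$, as $m\to\infty$,
$$p_m\sim\Bigl(\tbinom q{q/2+1}\,m\Bigr)^{-2/q}.$$
Consequently, $b_m=(1+o(1))\sqrt{1-m^{-2/q}}$ as $m\to\infty$, uniformly in $q$.

*Proof.* See Appendix A.4. ∎

Thus the error decays like $1/m$ when the budget is one bit short, like $1/(2\sqrt m)$ when it is two bits short, and like $(56m)^{-1/4}$ when it is three bits short. Each missing bit halves the exponent.

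### 4.2 Optimal Circuits

**Theorem 5 (Value of the switching game).** For all integers $q\ge2$ and $m\ge1$,
$$\bigl(1-Cm^{-1/80}\bigr)\,\psi^{-1}(\rho_{q,m})\ \le\ \beta(q,m)\ \le\ \psi^{-1}(\rho_{q,m}).$$

*Proof.* See Appendix B.3. ∎

The upper bound is the sphere-covering bound, so the content of the theorem is the lower bound. When $m\to\infty$ and $m/q\to0$, it gives $\beta(q,m)\sim\sqrt{2\ln2\cdot m/q}$. When $m\to\infty$ and $m/q\to\lambda$, the worst-case error tends to the number $\varepsilon\le1/2$ with $h(\varepsilon)=e^{-\lambda}$.

Overlapping coordinate sets do not help. Let $\operatorname{opt}_m(f)$ be the least error of an XOR of $m$ arbitrary $K$-juntas.

**Theorem 6 (Optimal approximation by an XOR of juntas).** Let $m\ge2$ and $S\ge md$.

1. **Every target:** each $S$-junta $f$ satisfies
$$1-2\operatorname{opt}_m(f)\ge\bigl(1-Cm^{-1/80}\bigr)\,\psi^{-1}(\rho_{q,m}).$$
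This correlation can be reached with any prescribed disjoint schedule of length $m$.
2. **Random targets:** with probability at least $1-2^{-S}$, a random $S$-junta satisfies
$$1-2\operatorname{opt}_m(f)\le\bigl(1+2S^22^{-S/2}\bigr)\,\psi^{-1}(\rho_{q,m}).$$

*Proof.* See Appendix B.4. ∎

### 4.3 The Cost of Majority Voting

Fix $\varepsilon\in(0,1/2)$. Let $m_{\rm Mac}=\min\{t:p_t\le\varepsilon\}$ be the stage at which the limiting training curve, as $S\to\infty$ with $d$ fixed, reaches $\varepsilon$. Let $m_{\rm opt}$ be the least $m$ such that, for all large $S$, every $S$-junta has $\operatorname{opt}_m(f)\le\varepsilon$.

**Corollary 7 (Exponential gap).** As $q=2^d\to\infty$,
$$m_{\rm Mac}=\Bigl(\frac1{4\varepsilon(1-\varepsilon)}\Bigr)^{q/2+O_\varepsilon(\sqrt q)},\qquad m_{\rm opt}=(1+o(1))\,q\ln\frac1{h(\varepsilon)} .$$

*Proof.* Put $\theta_\pm=1-2\varepsilon\pm3/\sqrt q$. By Proposition 4, $m_{\rm Mac}$ lies between $(1-\theta_-^2)^{-q/2}$ and $\lceil(1-\theta_+^2)^{-q/2}\rceil$, which gives the first formula. For $m=\lceil\lambda q\rceil$, we have $\rho_{q,m}\to1-e^{-\lambda}$, while $\psi(1-2\varepsilon)=1-h(\varepsilon)$. By Theorem 6, for large $q$ this many stages suffice if $e^{-\lambda}<h(\varepsilon)$, and they do not suffice if $e^{-\lambda}>h(\varepsilon)$. ∎

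Most of this gap can be closed by a simple change. Given the truth table on $J^\star$, Proposition 2 reaches error $\varepsilon$ in $\lceil q\ln(1/\varepsilon)\rceil$ stages. Copying one fixed entry of each block is worse than voting at the first stage, but it is exponentially better over the whole run.

## 5 Comparison with the Published Experiments

Nine of the eleven configurations of Ghoukasian and Kratsios (2026) have $d=2$. In this case, (2) reads
$$p_0=\tfrac12,\qquad p_{t+1}=p_t-2p_t^3+p_t^4 .$$
Table 1 compares this recursion with their two configurations that use the full truth table.

| | Stage 1 | Stage 5 | Stage 20 |
|---|---|---|---|
| Reported, $S=8$ (Config. 10) | 0.723 | 0.843 | 0.918 |
| Reported, $S=10$ (Config. 11) | 0.708 | 0.827 | 0.904 |
| $1-p_t$ | 0.688 | 0.808 | 0.892 |

*Table 1: Reported mean accuracies and the limiting curve.*

These runs lie outside the hypotheses of Theorem 3, since $S$ is small and the data are reused across stages. The comparison is therefore only an illustration. Still, the recursion has no fitted parameter, and it is within about $0.02$ of the values reported for $S=10$.

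## 6 Conclusion and Future Work

XOR-residual learning drives the error down on random targets that exceed its projection budget, because the influence ranking keeps supplying it with independent votes. We computed the resulting curve and the optimum over the same circuit class. The two stage budgets are exponentially far apart.

Two questions remain open. Theorem 3 stops at $S/(40d)$ stages, and we do not know what happens once the algorithm must omit a coordinate for a second time. In addition, the proof of Theorem 5 is not algorithmic. It would be interesting to find an efficient training rule that improves the constant $\ln(1/\varepsilon)$ of anchored corrections to the optimal $\ln(1/h(\varepsilon))$.

## Appendix A. Proofs for the Training Curve

In this appendix, $\xi_1,\dots,\xi_q$ are independent signs of mean $b\in[0,1)$. We write $\Sigma=\sum_{j\ge1}\xi_j$ and $\Sigma'=\sum_{j\ge2}\xi_j$, and we set $\operatorname{sgn}0=0$. The integer $\Sigma'$ is odd, and $\Pr[\Sigma'=j]\ge\Pr[\Sigma'=-j]$ for $j>0$. Hence, for odd functions $u$ and $v$,
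$$u\ge v\text{ on }\{1,3,\dots,q-1\}\quad\Longrightarrow\quad\mathbb E\,u(\Sigma')\ge\mathbb E\,v(\Sigma').\tag{3}$$

### A.1 One Round of Voting

**Lemma 8 (Increments of the recursion).** The sequence $b_t$ is increasing and stays below $1$. Moreover, $(2q)^{-1/2}\le b_1\le q^{-1/2}$, and $b_t^2-b_{t-1}^2\ge(9q)^{-t}$ for all $t\ge1$.

*Proof.* For $b<1$ we have $b<\Phi(b)<1$. The bounds on $b_1=\binom q{q/2}2^{-q}$ are standard. Differentiating in the mean of each sign and applying (3) gives
$$\Phi'(b)=\tfrac12\,\mathbb E\bigl(|\Sigma'+1|-|\Sigma'-1|\bigr)=\mathbb E\operatorname{sgn}\Sigma'\ \ge\ \mathbb E\frac{\Sigma'}{q-1}=b .\tag{4}$$
Integrating from $b_{t-1}$ to $b_t$ yields $b_{t+1}-b_t\ge(b_t^2-b_{t-1}^2)/2$. Multiplying by $b_{t+1}+b_t\ge2b_1$, we obtain $b_{t+1}^2-b_t^2\ge b_1(b_t^2-b_{t-1}^2)$. The claim follows because $b_1\ge b_1^2\ge1/(9q)$. ∎

After a vote in which ties are settled by a fair coin, the first entry of the block has conditional mean $\varphi(\xi)=\xi_1\operatorname{sgn}\Sigma$. By symmetry, $\mathbb E\varphi=\Phi(b)$. The next lemma shows that voting preserves a negative correlation between two parallel blocks.

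**Lemma 9 (Persistence of negative correlation).** Let $(\xi_j,\xi_j')$, $j\in[q]$, be independent pairs of signs with $\mathbb E\xi_j=\mathbb E\xi'_j=b$ and $\mathbb E\xi_j\xi_j'=c\in[0,b^2]$. Then $c'=\mathbb E\,\varphi(\xi)\varphi(\xi')$ satisfies
$$c'\ge0,\qquad \Phi(b)^2-c'\ge\tfrac29\,b^2\,(b^2-c).$$

*Proof.* The correlation coefficient of each pair is $-\lambda$, where $\lambda=(b^2-c)/(1-b^2)\in[0,1]$. Expand $\varphi$ in the orthonormal basis $\prod_{j\in A}\bigl((\xi_j-b)/\sqrt{1-b^2}\bigr)$, $A\subseteq[q]$. This gives
$$\Phi(b)^2-c'=-\sum_{A\ne\varnothing}\widehat\varphi(A)^2(-\lambda)^{|A|},\qquad \sum_{A\neq\varnothing}\widehat\varphi(A)^2\le1-\Phi(b)^2\le1-b^2 .\tag{5}$$
In particular, $\Phi(b)^2-c'\le\lambda(1-b^2)\le b^2\le\Phi(b)^2$, so $c'\ge0$.

If $q=2$, then $\varphi=(1+\xi_1\xi_2)/2$. Hence $\Phi(b)^2-c'=(b^4-c^2)/4\ge b^2(b^2-c)/4$, as required.

Suppose now that $q\ge4$. We have $\widehat\varphi(\{1\})=\alpha\sqrt{1-b^2}$, where
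$$\alpha=\mathbb E\,u(\Sigma'),\qquad u(j)=\tfrac12\bigl(\operatorname{sgn}(j+1)+\operatorname{sgn}(j-1)\bigr).$$
In (5), every set $A\neq\{1\}$ contributes at least $-\lambda^2\widehat\varphi(A)^2$. Using $\lambda\le b^2/(1-b^2)$, we get
$$\Phi(b)^2-c'\ \ge\ \lambda(1-b^2)\bigl(\alpha^2-\lambda(1-\alpha^2)\bigr)\ \ge\ (b^2-c)\,\frac{\alpha^2-b^2}{1-b^2}.\tag{6}$$

It remains to bound $\alpha$. Put $k=q-1\ge3$ and $y=\Sigma'/k$. The odd polynomial $(3y-y^3)/2$ is at most $1$ on $[0,1]$ and at most $1/2$ on $[0,1/3]$. Since $u(1)=1/2$ and $u(j)=1$ for $j\ge3$, (3) gives
$$\alpha\ \ge\ b+\tfrac12\,\mathbb E(y-y^3)\ =\ b+\frac{(k-1)(k-2)}{2k^2}(b-b^3)\ \ge\ b+\tfrac19\,b(1-b^2).$$
Therefore $\alpha^2-b^2\ge\frac29b^2(1-b^2)$, and (6) completes the proof. ∎

### A.2 The Process with a Fixed Schedule

Fix a disjoint schedule. The *ideal process* starts from independent fair signs $s_0(x)$, $x\in\{0,1\}^{J^\star}$. At stage $t$, it multiplies each $D_t$-block by the sign of its sum, or by an independent fair sign if the sum is zero. After stage $t$, we call the coordinates in $D_1\cup\dots\cup D_t$ *used* and the other coordinates of $J^\star$ *fresh*.

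**Lemma 10 (Used coordinates are more influential).** In the ideal process, $\mathbb E s_t(x)=b_t$. The quantity $c_t(i)=\mathbb E\,s_t(x)s_t(x^{\oplus i})$ equals $b_t^2$ if $i$ is fresh, and lies in $[0,\,b_t^2-(9q)^{-t}]$ if $i$ is used.

Moreover, for $\eta>0$, the fraction of negative entries of $s_t$ deviates from its mean by more than $\eta$ with probability at most $2\exp(-\eta^22^{S-td})$. The same holds for each influence of $s_t$.

*Proof.* Call a subcube with free coordinates $D_1\cup\dots\cup D_t$ a *$t$-box*. The first $t$ stages act within $t$-boxes, so the restrictions of $s_t$ to distinct $t$-boxes are independent and identically distributed. The law of $s_t$ is also invariant under translations of the cube. In particular, the expectations in the statement do not depend on $x$.

The $q$ points of a $D_t$-block lie in distinct $(t-1)$-boxes. By induction, $\mathbb Es_t(x)=\Phi(b_{t-1})=b_t$. For $c_t(i)$ we also argue by induction, in three cases.

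- If $i$ is fresh, then $x$ and $x^{\oplus i}$ lie in distinct $t$-boxes. Hence $c_t(i)=b_t^2$.
- If $i\in D_t$, then stage $t$ multiplies both entries by the same sign. Hence $c_t(i)=c_{t-1}(i)=b_{t-1}^2$, and Lemma 8 applies.
- If $i\in D_u$ with $u<t$, consider the pairs $(s_{t-1}(y),s_{t-1}(y^{\oplus i}))$ as $y$ runs over the $D_t$-block of $x$. Each pair lies in its own $(t-1)$-box, so the pairs are independent. The blocks of $x$ and $x^{\oplus i}$ use independent coins. Thus $c_t(i)$ is the quantity $c'$ of Lemma 9, with $b=b_{t-1}$ and $c=c_{t-1}(i)$. The claim follows because $\frac29b_{t-1}^2\ge1/(9q)$.

Finally, the fraction of negative entries and each influence are averages of at least $2^{S-td-1}$ independent $[0,1]$-valued variables. There is one variable for each $t$-box or, for the influence of a fresh coordinate, for each pair of $t$-boxes adjacent along that coordinate. Hoeffding's inequality gives the deviation bound. ∎

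### A.3 Proof of Theorem 3

Put $\eta=2^{-S/4}$. Given a sign function $s$ on $\{0,1\}^{J^\star}$ and a block $Q$, let $\Sigma_Q$ be the sum of $s$ over $Q$. Let $\widehat\Sigma_Q$ be the sum of $s$ over those observations of a batch that project into $Q$.

**Lemma 11 (Accuracy of one batch).** Let $s=(-1)^r$ be a fixed function of the coordinates $J^\star$, and let $T_0\ge2^{B/2+7S}$. With probability at least $1-C2^{-S}$:

1. $|\widehat{\operatorname{Inf}}_i(r)-\operatorname{Inf}_i(r)|\le\eta$ for every $i\in J^\star$;
2. for every $d$-set $D\subseteq J^\star$ and every $D$-block $Q$, the sum $\widehat\Sigma_Q$ is nonzero, and it has the sign of $\Sigma_Q$ whenever $\Sigma_Q\ne0$.

*Proof.* (1) Fix $i$. The $n=2^{B-1}$ edges in direction $i$ are disjoint. Let $\pi$ be the probability that both endpoints of a given edge are observed. Splitting the batch into two halves shows that $\pi\ge(1-e^{-\mu})^2$, where $\mu=\lfloor T_0/2\rfloor2^{-B}$. Hence $(1-\pi)/\pi\le C\mu^{-2}$.

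Multinomial counts are negatively associated (Dubhashi and Ranjan, 1998), so the events of observing distinct edges have nonpositive covariances. The number of observed edges in any fixed set of $i$-edges therefore has variance at most $n\pi(1-\pi)$. By Chebyshev's inequality, it deviates from its mean by more than $\eta\pi n/4$ with probability at most
$$\frac{16(1-\pi)}{\eta^2\pi n}\le\frac{C2^B}{\eta^2T_0^2}\le C2^{-13S}.$$
Apply this to the set of all $i$-edges and to the set of $i$-edges on which $r$ differs. The ratio of the two counts is then within $\eta$ of $\operatorname{Inf}_i(r)$. A union bound over $i$ finishes this part.

(2) The sum $\widehat\Sigma_Q$ consists of $T_0$ independent terms in $\{-1,0,1\}$, each of mean $2^{-S}\Sigma_Q$. If $\Sigma_Q\ne0$, Chebyshev's inequality bounds the failure probability by $2^{2S}/T_0\le2^{-5S}$.

If $\Sigma_Q=0$, condition on the number $\nu\sim\operatorname{Bin}(T_0,2^{-K})$ of observations in $Q$. Then $\widehat\Sigma_Q$ is a sum of $\nu$ fair signs, and it vanishes with probability at most $(\nu+1)^{-1/2}$. Since $\mathbb E(\nu+1)^{-1}\le2^K/T_0$, Jensen's inequality bounds the failure probability by $2^{-3S}$. There are at most $2^{2S}$ pairs $(D,Q)$, so a union bound completes the proof. ∎

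*Proof of Theorem 3.* The algorithm uses the same batch to select coordinates and to settle balanced blocks. We handle this dependence by controlling all schedules at once.

**Forced runs.** For each disjoint schedule of length at most $m$, define a *forced run* on the algorithm's own target and batches. At stage $t$, it multiplies each $D_t$-block $Q$ by the sign of $\Sigma_Q$. If $\Sigma_Q=0$, it uses the sign of $\widehat\Sigma_Q$. If that also vanishes, it uses an independent fair sign.

Condition on the past and on the block into which each observation of batch $t$ falls. The sums $\widehat\Sigma_Q$ of the balanced blocks are then independent and symmetric. Each forced run therefore has the law of the ideal process.

There are at most $(m+1)^S$ schedules, and $\eta^22^{S-md}\ge2^{S/4}$. By Lemma 10 and a union bound, the following holds with probability at least $1-C2^{-S}$: in every forced run, the error and all influences are within $\eta$ of their means at every stage.

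We also apply Lemma 11 at each stage to the algorithm's actual residual, conditionally on the past. As $m\le S$, the total failure probability is at most $C2^{-S/2}$. Assume from now on that none of these events fails.

**Induction.** Suppose that the first $t-1$ stages of the algorithm coincide with the forced run of a disjoint schedule $D_1,\dots,D_{t-1}$. Put
$$\kappa=(9q)^{-m}\ge2^{-5md}\ge2^{-S/8}\ge32\eta,\qquad v=\frac{1-b_{t-1}^2}2 .$$
Lemma 8 gives $v\ge(b_t^2-b_{t-1}^2)/2\ge\kappa/2$. The expected influence of coordinate $i$ is $(1-c_{t-1}(i))/2$. By Lemma 10, the estimates at stage $t$ therefore satisfy
$$|\widehat{\operatorname{Inf}}_i-v|\le2\eta\quad(i\text{ fresh}),\qquad \widehat{\operatorname{Inf}}_i\ge v+\kappa/2-2\eta>v+2\eta\quad(i\text{ used}).$$
Thus exactly the coordinates of $J^\star$ have positive estimates, and the algorithm does not stop. At least $d$ coordinates are fresh, so the $d$ smallest positive estimates belong to fresh coordinates. Hence $D_t=J^\star\setminus J_t$ extends the disjoint schedule.

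By part (2) of Lemma 11, no cell is tied or empty, and the votes agree with those of the forced run. This completes the induction. The error of that forced run is within $\eta$ of $p_t$, which proves the theorem. ∎

### A.4 Proof of Proposition 4

Let $\Lambda(b)=\Phi(b)-b=\frac2q\mathbb E\max(-\Sigma,0)$, and let $a=\operatorname{artanh}b$. The law of $\xi$ has density $(1-b^2)^{q/2}e^{a\Sigma}$ with respect to fair signs. Write $\mathbb E_0$ for the expectation over fair signs, and $\Sigma^+=\max(\Sigma,0)$. Then
$$\Lambda(b)=\tfrac2q\,(1-b^2)^{q/2}\,\mathbb E_0\bigl[\Sigma^+e^{-a\Sigma}\bigr].$$
We have $\mathbb E_0\Sigma^+=qb_1/2$ and $\mathbb E_0(\Sigma^+)^2=q/2$. Jensen's inequality for the measure weighted by $\Sigma^+$ gives
$$b_1(1-b^2)^{q/2}e^{-a/b_1}\ \le\ \Lambda(b)\ \le\ b_1(1-b^2)^{q/2}.\tag{7}$$
Put $\theta=\sqrt{1-m^{-2/q}}$.

**Upper bound.** By (7), every step increases $b_t$ by at most $b_1$. Once $b_t\ge\theta$, every step increases it by at most $b_1/m$. Hence $b_m\le\theta+2b_1\le\theta+2/\sqrt q$.

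**Lower bound.** Suppose that $b=b_m<\theta$, and let $L(x)=-\frac q2\ln(1-x^2)$. By (4), $\Phi'\le1$, so $\Lambda$ is nonincreasing and $b\ge m\Lambda(b)$. Together with (7) and $b\le a$, this yields
$$\ln m\le L(b)+a/b_1+\ln(b/b_1)\le L(b)+2a/b_1 .$$
On the other hand, $L$ is convex and $L'(b)=qb/(1-b^2)\ge qa$. Hence $\ln m=L(\theta)\ge L(b)+qa(\theta-b)$. It follows that $\theta-b\le2/(qb_1)\le3/\sqrt q$.

**Fixed $q$.** The function $\Lambda$ is continuous and positive on $[0,1)$, so $p_t\to0$. The leading contribution to $\Lambda$ comes from $\Sigma=-2$, which gives
$$p_{t+1}=p_t-\tfrac2q\tbinom q{q/2+1}\,p_t^{q/2+1}\bigl(1+O_q(p_t)\bigr).$$
Therefore $p_{t+1}^{-q/2}-p_t^{-q/2}\to\binom q{q/2+1}$, and the asymptotic formula follows.

For the uniform statement, it suffices to consider sequences with $m\to\infty$ along which $q$ is either constant or tends to infinity. In the first case, both $b_m$ and $\theta$ tend to $1$. In the second, $q\theta^2\ge\min(\ln m,q/2)\to\infty$, so the error $3/\sqrt q$ is $o(\theta)$. ∎

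## Appendix B. Proofs for the Optimal Circuits

We will show that a uniform element of $\mathcal L_{q,m}$, corrupted by the right amount of noise, has almost full entropy. This implies that a typical function is close to the code. One more direction then converts typical functions into arbitrary ones.

We write $\mathbb H$ for Shannon entropy. For random vectors $X,Y$ in a finite $\mathbb F_2$-vector space, the Ruzsa distance is
$$\mathrm d[X;Y]=\mathbb H(X'+Y')-\tfrac12\mathbb H(X)-\tfrac12\mathbb H(Y),$$
where $X',Y'$ are independent copies. It satisfies the triangle inequality, and $|\mathbb H(X)-\mathbb H(Y)|\le2\,\mathrm d[X;Y]$. We identify a subspace with the uniform distribution on it. We use three published results.

- **Polynomial Freiman–Ruzsa theorem** (Gowers et al., 2025, Theorem 1.8). For every $X$, there is a subspace $U$ with $\mathrm d[X;U]\le6\,\mathrm d[X;X]$.
- **Kaimanovich–Vershik inequality** (1983). For independent $V,W_1,\dots,W_k$,
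$$\mathbb H\Bigl(V+\sum_iW_i\Bigr)-\mathbb H(V)\le\sum_i\bigl(\mathbb H(V+W_i)-\mathbb H(V)\bigr).$$
- **Marton's transportation inequality** (1986). A random vector in $\mathbb F_2^N$ with entropy $(1-e)N$ can be coupled with a uniform vector so that the expected fraction of differing coordinates is at most $\sqrt{e\ln(2)/2}$.

### B.1 Entropy Growth under an Irreducible Action

In this subsection, a finite group $\Gamma$ acts linearly and irreducibly on an $\mathbb F_2$-vector space $\mathbb V$ of finite dimension $M\ge1$. The first lemma is a standard supermodularity argument. It takes the place of the orbit localization lemma of Abbe et al. (2024).

**Lemma 12 (Moving a subspace).** For every subspace $U$ of dimension $u$, some $\gamma\in\Gamma$ satisfies $\dim(U\cap\gamma U)\le u^2/M$.

*Proof.* For a subspace $A$, let $\phi(A)$ be the average of $\dim(A\cap\gamma U)$ over $\gamma\in\Gamma$. The function $\phi$ is $\Gamma$-invariant, and
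$$\phi(A+A')+\phi(A\cap A')\ge\phi(A)+\phi(A').$$
Let $\mu$ be the maximum of $\phi(A)/\dim A$ over $A\ne0$. If $A$ and $A'$ both attain it, then
$$\phi(A+A')\ge\mu\dim A+\mu\dim A'-\mu\dim(A\cap A')=\mu\dim(A+A').$$
So the sum of all maximizers is again a maximizer. It is nonzero and invariant, and hence equals $\mathbb V$. Thus $\mu=u/M$ and $\phi(U)\le u^2/M$. ∎

**Lemma 13 (Sums of few symmetric copies).** Let $0<\epsilon\le1/4$, and let $W$ be a random vector in $\mathbb V$ with $\mathbb H(W)\ge\epsilon M$. There are $k\le\epsilon^{-37}$ elements $\gamma_1,\dots,\gamma_k\in\Gamma$ such that independent copies $W_i$ of $W$ satisfy
$$\mathbb H(\gamma_1W_1+\dots+\gamma_kW_k)\ge(1-\epsilon)M .$$

*Proof.* Write $\mathbb H(W)=xM$, and let
$$\Delta=\max_\gamma\mathrm d[W;\gamma W]=\max_\gamma\mathbb H(W_1+\gamma W_2)-\mathbb H(W).$$
Choose a subspace $U$, of dimension $u$, with $\mathrm d[W;U]\le6\Delta$. Then $|u-xM|\le12\Delta$. For the element $\gamma$ given by Lemma 12,
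$$u\Bigl(1-\frac uM\Bigr)\le u-\dim(U\cap\gamma U)=\mathrm d[U;\gamma U]\le6\Delta+\Delta+6\Delta .$$
The map $z\mapsto z(1-z/M)$ is $1$-Lipschitz on $[0,M]$, so $Mx(1-x)\le25\Delta$.

Replacing $W$ by a suitable $W_1+\gamma W_2$ therefore raises $x$ to at least $x+x(1-x)/25$. This multiplies the odds $x/(1-x)$ by at least $26/25$. After at most $\lceil\log_{26/25}\epsilon^{-2}\rceil$ such steps, we have $x\ge1-\epsilon$. Each step doubles the number of summands, so $k\le2\epsilon^{-36}\le\epsilon^{-37}$. ∎

### B.2 Adding One Direction at a Time

Let $q\ge3$ be odd. Put $\mathbb V_t=\mathbb F_2^{[q]^t}/\mathcal L_{q,t}$, which has dimension $M_t=(q-1)^t$. Here $\mathcal L_{q,0}=0$. Let $\Gamma_t$ be the product of $t$ copies of the symmetric group on $[q]$, each permuting the values of one digit.

**Lemma 14 (Irreducibility).** The action of $\Gamma_t$ on $\mathbb V_t$ is irreducible.

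*Proof.* The case $t=0$ is trivial. For $t\ge1$, the space $E^{\otimes t}=\mathcal L_{q,t}^\perp$ is spanned by the indicators of the sets $Q=\prod_i\{a_i,a_i'\}$ with $a_i\ne a_i'$. Hence any $f\notin\mathcal L_{q,t}$ has odd sum over some such $Q$.

Let $\sigma_i$ exchange the values $a_i$ and $a_i'$ of digit $i$. Then
$$\prod_i(1+\sigma_i)\,f=\Bigl(\sum_{x\in Q}f(x)\Bigr)\mathbf 1_Q=\mathbf 1_Q .$$
The orbit of $\mathbf 1_Q$ spans $E^{\otimes t}$. Since $q$ is odd, $\mathbb F_2^q=E\oplus\langle\mathbf 1\rangle$, and so $E^{\otimes t}$ maps onto $\mathbb V_t$. Thus the orbit of every nonzero class spans $\mathbb V_t$. ∎

Fix $\theta\in[0,1]$. Below, $Z$ denotes a vector of independent bits, each equal to $1$ with probability $(1-\theta)/2$. The next inequality is well known (cf. Wyner and Ziv, 1973). Its factor $\theta^2$ is what keeps our estimates sharp at vanishing rates.

**Lemma 15 (Noise contracts the entropy deficit).** If $X\in\mathbb F_2^N$ is independent of $Z$, then $N-\mathbb H(X+Z)\le\theta^2\,(N-\mathbb H(X))$.

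*Proof.* Let $Y=X+Z$ and $u_i=|\mathbb E[(-1)^{X_i}\mid X_{<i}]|$. By (1),
$$1-\mathbb H(Y_i\mid Y_{<i})\le1-\mathbb H(Y_i\mid X_{<i})=\mathbb E\,\psi(\theta u_i)\le\theta^2\bigl(1-\mathbb H(X_i\mid X_{<i})\bigr).$$
Summing over $i$ proves the claim. ∎

Let $V_t$ be the class in $\mathbb V_t$ of the noise vector $Z\in\mathbb F_2^{[q]^t}$, and define
$$e_t=\frac{M_t-\mathbb H(V_t)}{q^t}.$$
This is the entropy deficit per coordinate of a uniform element of $\mathcal L_{q,t}$ plus independent noise. In particular, $e_0=\psi(\theta)$.

**Lemma 16 (Each direction removes almost its full share).** We have $e_{t+1}\le e_t$. Moreover, for $0<\epsilon\le1/4$, at least one of the following holds:
$$\text{(a)}\quad e_{t+1}\le e_t-\frac{1-2\epsilon}q\Bigl(1-\frac1q\Bigr)^t,\qquad\qquad\text{(b)}\quad e_t\le\epsilon\theta^2+\frac{\epsilon^{-38}}q .$$

*Proof.* Write $V=V_t$ and $M=M_t$. Let $X$ be uniform on $\mathbb V_t$, and let $V^{(1)},V^{(2)},\dots$ be independent copies of $V$, independent of $X$. Put
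$$Y_j=X+V^{(j)},\qquad I_j=I(X;Y_1,\dots,Y_j).$$

**The deficit decreases by a mutual information.** Slicing along the last digit identifies $\mathbb V_{t+1}$ with $\mathbb V_t^q$ modulo the diagonal. The tuple $(Y_1,\dots,Y_q)$ is uniform within its class, and that class is distributed as $V_{t+1}$. Computing the entropy of the tuple in two ways gives
$$\mathbb H(V_{t+1})+M=q\,\mathbb H(V)+I_q .$$
Equivalently, $e_{t+1}=e_t-I_q/q^{t+1}$. This proves monotonicity, and it gives (a) if $I_q\ge(1-2\epsilon)M$. Assume from now on that $I_q<(1-2\epsilon)M$.

**A shift with large entropy and little effect.** Let $W_y$ be independent of $V$ and have the law of $X$ given $(Y_1,\dots,Y_q)=y$. Then $\mathbb E_y\mathbb H(W_y)=M-I_q>2\epsilon M$. Hence $\mathbb H(W_y)\ge\epsilon M$ with probability at least $\epsilon$.

By exchangeability, the increments $I_{j+1}-I_j=\mathbb H(Y_{j+1}\mid Y_1,\dots,Y_j)-\mathbb H(V)$ are nonincreasing in $j$. Therefore
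$$\mathbb E_y\bigl[\mathbb H(V+W_y)-\mathbb H(V)\bigr]=I_{q+1}-I_q\le\frac{I_q}q\le\frac Mq .$$
The quantity in brackets is nonnegative. So some $W=W_y$ satisfies both
$$\mathbb H(W)\ge\epsilon M\qquad\text{and}\qquad\mathbb H(V+W)-\mathbb H(V)\le\frac M{\epsilon q}.$$

**Amplifying the shift.** By Lemmas 13 and 14, some sum $W^*=\sum_{i\le k}\gamma_iW_i$ with $k\le\epsilon^{-37}$ has $\mathbb H(W^*)\ge(1-\epsilon)M$. The law of $V$ is $\Gamma_t$-invariant, so $\mathbb H(V+\gamma_iW_i)=\mathbb H(V+W)$. The Kaimanovich–Vershik inequality now gives
$$\mathbb H(V+W^*)-\mathbb H(V)\le\epsilon^{-38}M/q .$$

Lift $W^*$ to $\mathbb F_2^{[q]^t}$ by choosing a uniform representative of its class. The lift has entropy deficit $M-\mathbb H(W^*)$. After adding $Z$, its deficit is $M-\mathbb H(V+W^*)$. Lemma 15 therefore yields
$$M-\mathbb H(V+W^*)\le\epsilon\theta^2M .$$
Adding the last two displays and using $M\le q^t$ gives (b). ∎

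### B.3 Proof of Theorem 5

The code $\mathcal L_{q,m}$ contains the constant functions when $m\ge1$, so $\beta=\beta(q,m)\ge0$. With $N=q^m$, the Hamming balls of relative radius $(1-\beta)/2$ around the codewords cover $\mathbb F_2^N$. Each ball has at most $2^{N(1-\psi(\beta))}$ points. Hence $\psi(\beta)\le\rho_{q,m}$, which is the upper bound.

For the lower bound, we may assume that $m$ is large by enlarging $C$. We use the fact that $\rho_{q,n}$ is concave in $n$, so that $\rho_{q,n}\ge(n/m)\rho_{q,m}$ for $n\le m$.

**Step 1: typical functions, odd $q$.** Let $n=m-1$ and $\epsilon=\min(q,n)^{-1/39}$, and assume that $\epsilon\le1/4$. Choose
$$\theta=\psi^{-1}\bigl((1-2\epsilon)\rho_{q,n}\bigr).$$
If alternative (a) of Lemma 16 holds for every $t<n$, then $e_n\le\psi(\theta)-(1-2\epsilon)\rho_{q,n}=0$. Otherwise (b) holds for some $t<n$, and $e_n\le e_t$. By (1),
$$\theta^2\ge\psi(\theta)\ge\frac{\rho_{q,n}}2\ge\frac{\min(q,n)}{4q}=\frac{\epsilon^{-39}}{4q}.$$
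In both cases, therefore, $e_n\le5\epsilon\theta^2$.

A uniform codeword plus $Z$ has expected correlation $\theta$ with that codeword. Couple this noisy word with a uniformly random function on $[q]^n$ by Marton's inequality. It follows that the expected maximal correlation of a uniformly random function with $\mathcal L_{q,n}$ is at least
$$\theta-\sqrt{2e_n\ln2}\ \ge\ (1-3\sqrt\epsilon)\,\theta .\tag{8}$$

**Step 2: all functions, odd $q$.** Let $f:[q]^m\to\mathbb F_2$ have slices $f_1,\dots,f_q$ along its last digit. Let $X$ be a uniformly random function on $[q]^n$, and let $c_j\in\mathcal L_{q,n}$ be closest to $f_j+X$. The function with slices $X+c_j$ belongs to $\mathcal L_{q,m}$.

Each $f_j+X$ is uniform, so (8) bounds from below the expected correlation of this codeword with $f$. Some choice of $X$ attains the bound. By (1), $\theta\ge(1-2\epsilon)(1-1/m)\,\psi^{-1}(\rho_{q,m})$. We conclude that
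$$\beta(q,m)\ge\bigl(1-C\min(q,m)^{-1/78}\bigr)\,\psi^{-1}(\rho_{q,m})\qquad(q\text{ odd}).\tag{9}$$
If $\epsilon>1/4$, then (9) holds trivially for large $C$.

**Step 3: small $q$.** If $q\le m/\ln m$, Proposition 2 gives $\beta(q,m)\ge1-2e^{-m/q}\ge1-2/m$, which suffices. Assume from now on that $q>m/\ln m$. For odd $q$, the theorem then follows from (9), since $(m/\ln m)^{-1/78}\le Cm^{-1/80}$.

**Step 4: even $q$.** Partition $[q]^m$ into the faces
$$P_A=\{x:\ x_i=q\text{ if and only if }i\in A\}\cong[q-1]^{m-|A|},\qquad A\subseteq[m].$$
A line of $P_A$ in direction $i\notin A$ extends to a line of $[q]^m$ by a single point, which lies in $P_{A\cup\{i\}}$. We can therefore play optimally on the faces in order of increasing $|A|$, without disturbing a face that has already been treated. With the convention $\beta(q-1,0)=-1$, this shows that
$$\beta(q,m)\ge\mathbb E\,\beta(q-1,m-\nu),\qquad\nu\sim\operatorname{Bin}(m,1/q).$$

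By Markov's inequality, $\nu\le m/\sqrt q$ with probability at least $1-q^{-1/2}$. On this event,
$$\min(q-1,m-\nu)\ge\frac m{2\ln m},\qquad\rho_{q-1,m-\nu}\ge\rho_{q,m-\nu}\ge(1-q^{-1/2})\rho_{q,m}.$$
Hence (9) and (1) give $\beta(q-1,m-\nu)\ge(1-Cm^{-1/80})\,\psi^{-1}(\rho_{q,m})$.

Every other value of $\nu$ contributes a nonnegative amount, except $\nu=m$. That value has probability $q^{-m}\le q^{-1}\psi^{-1}(\rho_{q,m})$, because $\psi^{-1}(\rho_{q,m})\ge\rho_{q,m}\ge1/q$. Since $q^{-1/2}\le Cm^{-1/80}$, the lower bound follows. ∎

### B.4 Proof of Theorem 6

(1) Fix a disjoint schedule of length $m$ inside a set $J^\star$ of $S$ coordinates that determine $f$. Apply Theorem 5 separately for each setting of the other $S-md$ coordinates of $J^\star$. The summands that ignore digit $t$ combine into one function of the $K$ coordinates $J^\star\setminus D_t$. The XOR of these $m$ functions has the stated correlation.

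(2) By averaging, we can fix the coordinates outside $J^\star$ in any predictor without increasing its error. It therefore suffices to consider sums $F_1\oplus\dots\oplus F_m$ on $\{0,1\}^{J^\star}$ in which each $F_t$ ignores some $d$-set $D_t$. These sets may overlap, and there are at most $2^{mS}\le2^{S^2}$ ways to choose them.

For a fixed choice, such sums are spanned by the monomials $\prod_{i\in A}x_i$ for which $A$ misses some $D_t$. For a uniformly random $A\subseteq J^\star$, the events $\{A\cap D_t\ne\varnothing\}$ are increasing, and each has probability $1-1/q$. Increasing events are positively correlated (Harris, 1960), so they all hold with probability at least $(1-1/q)^m$. The span thus has dimension at most $\rho2^S$, where $\rho=\rho_{q,m}$.

Put $\zeta=2S^22^{-S/2}$ and $\theta=(1+\zeta)\psi^{-1}(\rho)$. We may assume that $\theta\le1$, since otherwise there is nothing to prove. By convexity, and because $\rho\ge1/q\ge2^{-S/2}$,
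$$\psi(\theta)\ge(1+\zeta)\rho\ge\rho+2S^22^{-S}.$$
A fixed predictor has correlation at least $\theta$ with a random $S$-junta with probability at most $2^{-2^S\psi(\theta)}$. A union bound gives a total probability of at most
$$2^{S^2}\cdot2^{\rho2^S}\cdot2^{-\rho2^S-2S^2}\le2^{-S}.\qquad∎$$

## References

- E. Abbe, C. Sandon, V. Shashkov, and M. Viazovska. Polynomial Freiman–Ruzsa, Reed–Muller codes and Shannon capacity. arXiv:2411.13493, 2024.
- T. A. Brown and J. H. Spencer. Minimization of ±1 matrices under line shifts. *Colloquium Mathematicum*, 23:165–171, 1971.
- D. Dubhashi and D. Ranjan. Balls and bins: a study in negative dependence. *Random Structures & Algorithms*, 13:99–124, 1998.
- A. Dumitrescu. Geometric variants of the Gale–Berlekamp switching game. arXiv:2412.16994, 2024.
- H. Ghoukasian and A. Kratsios. Certifiably interpretable training of ReLU-MLPs for Boolean tasks with guaranteed truth-table generalization. arXiv:2609.13439, 2026.
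- W. T. Gowers, B. Green, F. Manners, and T. Tao. On a conjecture of Marton. *Annals of Mathematics*, 201:515–549, 2025. arXiv:2311.05762.
- T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society*, 56:13–20, 1960.
- V. A. Kaimanovich and A. M. Vershik. Random walks on discrete groups: boundary and entropy. *Annals of Probability*, 11:457–490, 1983.
- D. N. Kozlov and R. Meshulam. Quantitative aspects of acyclicity. arXiv:1802.03210, 2018.
- K. Marton. A simple proof of the blowing-up lemma. *IEEE Transactions on Information Theory*, 32:445–446, 1986.
- K. Marwaha and S. Hadfield. Bounds on approximating Max $k$XOR with quantum and classical local algorithms. *Quantum*, 6:757, 2022.
- L. P. Natarajan and P. Krishnan. Berman codes: a generalization of Reed–Muller codes that achieve BEC capacity. *IEEE Transactions on Information Theory*, 69, 2023.
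- G. Reeves and H. D. Pfister. Reed–Muller codes on BMS channels achieve vanishing bit-error probability for all rates below capacity. *IEEE Transactions on Information Theory*, 70, 2024.
- S. Sen. Optimization on sparse random hypergraphs and spin glasses. *Random Structures & Algorithms*, 53:504–536, 2018.
- A. D. Wyner and J. Ziv. A theorem on the entropy of certain binary sequences and applications: Part I. *IEEE Transactions on Information Theory*, 19:769–772, 1973.
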